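# How Many Features Must Be Read Together? Sharp Limits of Direct Parameter Estimation for Randomly Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The DPER algorithm estimates a mean and a covariance matrix from randomly missing data by reading two features at a time. Its authors leave open how much the other features could add. We answer this for normal data and for all regular estimators built from statistics of at most $k$ features. For the mean, we find the exact worst-case loss against the joint maximum likelihood estimator, in closed form, for every $k$, every observation probability $q$ and every bound $\kappa$ on the condition number. For the covariance matrix, the worst-case variance ratio is of order $1+\kappa^2/k^4$ at fixed $q$, and we find the exact exponential rate at which it tends to one. In both problems, coming within a factor $1+\varepsilon$ of the optimal variance requires $k$ of order $\sqrt\kappa\log(1/\varepsilon)$, and this suffices in every dimension. Without a bound on $\kappa$, the worst-case ratio of squared Frobenius errors is exactly $q^{-2}$ for DPER, and no fixed $k$ lowers it.

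## 1. Introduction

With complete normal data, statistics of pairs of features are sufficient. With missing entries they are not, and the joint maximum likelihood estimator (MLE) is usually computed by iterating through the data. Nguyen et al. [1] proposed DPER to avoid this cost. It takes means and variances from the available entries of each feature, and obtains each covariance from a cubic equation involving one pair of features. They note that this leaves information in the other features unused, and list it as a topic for future research.

One could recover some of this information by combining the statistics of different pairs, or by adding statistics of triples, quadruples and so on. In this paper, we determine how far any such improvement can go. Our contributions are the following:

(i) For the mean, we compute the exact worst-case variance ratio between the best estimator that reads $k$ features at a time and the joint MLE. The extremal covariance matrices are explicit, and the whole gap already appears between $k$ and $k+1$.

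(ii) For the covariance matrix, we determine the ratio up to factors depending only on the missing rate, and we find its exact rate of convergence in $k$.

(iii) In Frobenius error, on which the evaluation in [1] is based, we show that DPER already has the best worst-case ratio that any fixed $k$ can give. For standardized features, the worst-case ratio of squared errors can be improved by a factor of at most 16.

Section 2 reviews earlier work. Section 3 states the results, Section 4 evaluates the main formula, and Section 5 concludes. The proofs are in the appendices.

## 2. Related works

Earlier work falls into three groups. The first consists of direct estimators, including Anderson's solution for monotone patterns [2] and DPER [1]. Lounici [3] gives minimax bounds for covariance estimation under independent missingness. Such bounds apply to all estimators at once, so they do not separate pairwise procedures from the joint MLE at a given covariance matrix.

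The second group studies composite likelihoods [4]. These can be fully efficient for complete normal data [5], and they have been adapted to incomplete data [6]. The closest work to our formulation is that of Lindsay, Yi and Sun [7], who use Hoeffding decompositions to study the best estimating function made of low-dimensional pieces. We adopt this projection viewpoint.

The third group concerns efficiency under nonmonotone missingness [8]. Berrett [9] expresses the efficient variance as a quadratic program. Xu et al. [10] give a closed-form approximation to the efficient estimating function and bound its efficiency gap. To our knowledge, none of these works determines the worst-case loss of the whole class of pairwise estimators, or of $k$-wise estimators, in the present model.

Several of our tools are borrowed. Bounding inefficiency through a condition number is classical for least squares [11]. We use Fourier expansion on the biased cube [12], Chebyshev approximation of inverses as in [13], and the exponential weights of Combes and Thomas [14]. Masked Neumann series for the inverse of the observed covariance block appear in [15]. The recursion in Lemma 2 resembles state evolution, whose link with low-degree polynomials is studied in another model in [16].

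Throughout, $A'$ is the transpose of $A$, $e_i$ is the $i$th coordinate vector, and $\operatorname{cond}(\Sigma)$ is the ratio of the extreme eigenvalues of $\Sigma$. We write $\asymp_q$ for equality up to positive factors depending only on $q$.

## 3. Methodology

### 3.1. Estimators of order $k$

Let $X\sim N_p(\mu,\Sigma)$ with $\Sigma$ positive definite and both parameters unknown. Let $\delta_1,\dots,\delta_p$ be independent Bernoulli$(q)$ variables, independent of $X$, with $0<q<1$ known. We observe $n$ independent copies of $O=(\delta,\delta_1X_1,\dots,\delta_pX_p)$. Put
$$t=(1-q)/q,\qquad \Pi=\operatorname{diag}(\delta).$$

A function of $O$ has *order $k$* if it is a sum of square-integrable terms, each depending on the entries and indicators of at most $k$ features. An estimator of a scalar $\theta(\mu,\Sigma)$ has *order $k$* if it is regular [17] and
$$\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_{j=1}^n\psi(O_j)+o_P(1)$$
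for a centered function $\psi$ of order $k$.

The function $\psi$ may depend on all of $(\mu,\Sigma)$. The class therefore contains every consistent estimator that is a differentiable function of finitely many sample moments, each involving at most $k$ features. Under the usual regularity conditions, it also contains all weighted composite likelihood estimators based on $k$-dimensional margins. The DPER mean has order 1, and the DPER covariance has order 2.

Let $V_k(u)$ be the least asymptotic variance of an order-$k$ estimator of $u'\mu$. For symmetric $U$ and $k\ge2$, define $V_k(U)$ in the same way for $\operatorname{tr}(U\Sigma)$. For $k\ge p$ there is no restriction, and we write $V_\infty$. This is the information bound, that is, the asymptotic variance of the joint MLE. We study
$$L_k^\mu=\sup\frac{V_k(u)}{V_\infty(u)},\qquad L_k^\Sigma=\sup\frac{V_k(U)}{V_\infty(U)}.$$
The suprema run over all $p$, all $\Sigma$ with $\operatorname{cond}(\Sigma)\le\kappa$, and all nonzero $u$ or $U$.

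### 3.2. The exact limit for the mean

For $\kappa>1$, define $\alpha,\beta,s,a>0$ by
$$\alpha^2=1-q+q\kappa,\quad \beta^2=q+(1-q)\kappa,\quad s=(\kappa-1)\sqrt{q(1-q)},\quad \sinh a=\frac{\sqrt\kappa}{s}.$$
Since $\alpha^2\beta^2=\kappa+s^2$, we also have $\cosh a=\alpha\beta/s$. Let
$$D_k=(\alpha+\beta)\cosh((k-1)a)+(1+\alpha\beta)\sinh((k-1)a).$$

**Theorem 3.1.** *For all $k\ge1$, $0<q<1$ and $\kappa>1$,*
$$L_k^\mu=1+\frac{q(1-q)(\kappa-1)^2}{D_k^2}. \tag{1}$$
*The supremum is unchanged if $V_\infty$ is replaced by $V_{k+1}$. Moreover,*
$$\frac1{4\sinh^2(ka)}\le L_k^\mu-1\le\frac1{\sinh^2(ka)}. \tag{2}$$

In the extremal examples, the features form a tree with $k+1$ layers, and $\Sigma$ has only the eigenvalues $1$ and $\kappa$.

### 3.3. The limit for the covariance matrix

**Theorem 3.2.** *Let $a_0=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. For all $k\ge2$,*
$$(L_{k-1}^\mu)^2\le L_k^\Sigma\le\left(1+\frac{2}{\sinh^2(\lfloor k/2\rfloor a_0)}\right)^2. \tag{3}$$
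*The exponential rate is the same as for the mean:*
$$\lim_{k\to\infty}(L_k^\Sigma-1)^{1/k}=e^{-2a}. \tag{4}$$
*For $\kappa\ge2$,*
$$L_k^\mu\asymp_q1+\kappa/k^2,\qquad L_k^\Sigma\asymp_q1+\kappa^2/k^4.$$
*For $\kappa\ge2$ and $0<\varepsilon\le1/2$, in either problem, the least $k$ with $L_k\le1+\varepsilon$ satisfies $k\asymp_q\sqrt\kappa\log(1/\varepsilon)$.*

### 3.4. The limit in Frobenius error

We now drop the bound on the condition number. With $U_{ij}=(e_ie_j'+e_je_i')/2$, the least asymptotic squared Frobenius errors at order $k$ are
$$R_k^\mu=\sum_iV_k(e_i),\qquad R_k^\Sigma=\sum_{i,j}V_k(U_{ij}).$$
Let $R^\mu_{\rm DPER}$ and $R^\Sigma_{\rm DPER}$ be the corresponding sums of asymptotic variances for DPER.

**Theorem 3.3.** *Fix $k$, with $k\ge2$ in the statements about the covariance matrix.*

*(a) For every $\Sigma$, $R^\mu_{\rm DPER}\le q^{-1}R_\infty^\mu$ and $R^\Sigma_{\rm DPER}\le q^{-2}R^\Sigma_\infty$.*

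*(b) Over all $p$ and $\Sigma$,*
$$\sup R_k^\mu/R_\infty^\mu=q^{-1},\qquad \sup R_k^\Sigma/R_\infty^\Sigma=q^{-2}.$$

*(c) Over correlation matrices, the two suprema are at least $\varphi(q)$ and $\varphi(q)^2$, where*
$$\varphi(q)=\begin{cases}1+\dfrac1{4q},&q\le1/2,\\ 2-q,&q\ge1/2.\end{cases}$$
*The first equals $q^{-1}$ when $k=1$, and the second equals $q^{-2}$ when $k=2$.*

Since $\varphi(q)\ge1/(4q)$, part (c) gives the factor 16 in the introduction.

The three theorems are proved in Appendices C, D and E. They rest on the following lemma, proved in Appendix A. Let $\mathcal W_k$ be the space of vector-valued polynomials $w(\delta)$ of degree at most $k$ with $\Pi w=w$. Let $\mathcal M_k$ be the space of symmetric matrix-valued polynomials $W(\delta)$ of degree at most $k$ with $\Pi W\Pi=W$. Polynomials are regarded as functions on $\{0,1\}^p$.

**Lemma 1.** *We have*
$$V_k(u)=\min\{\mathbb E\,w'\Sigma w:\ w\in\mathcal W_k,\ \mathbb Ew=u\}, \tag{5}$$
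$$V_k(U)=\min\{2\,\mathbb E\operatorname{tr}(\Sigma W\Sigma W):\ W\in\mathcal M_k,\ \mathbb EW=U\}. \tag{6}$$

These variances are attained by the following one-step correction.

**Algorithm 3.1** (Optimal order-$k$ refinement of DPER).

*Input:* the data, an order $k$, and a target $\theta=u'\mu$ or $\theta=\operatorname{tr}(U\Sigma)$.

*Output:* an estimate $\hat\theta$.

1. Compute the DPER estimates $\tilde\mu,\tilde\Sigma$. If $\tilde\Sigma$ is not positive definite, return $\theta(\tilde\mu,\tilde\Sigma)$.
2. Solve (5) or (6) at $\tilde\Sigma$.
3. Return $\theta(\tilde\mu,\tilde\Sigma)$ plus the sample average of $w'(X-\tilde\mu)$ or of $(X-\tilde\mu)'W(X-\tilde\mu)-\operatorname{tr}(W\tilde\Sigma)$, respectively.

**Remark 3.1.**

- The algorithm uses only sample moments of at most $k$ features, which can be collected in one pass. Their number grows like $p^k$.
- The DPER estimates are described as MLEs in [1]. They maximize marginal and conditional factors in turn, which differs from joint maximization. For $p=2$, unit variances and correlation $\rho$, the DPER mean has asymptotic covariance $\Sigma+tI$, while the information is $q^2\Sigma^{-1}+q(1-q)I$. The variance ratio for $\mu_1-\mu_2$ is thus $1+q(1-q)\rho^2/(1-\rho)$. At $q=1/2$ and $\rho=(\kappa-1)/(\kappa+1)$, this attains (1) for $k=1$.

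## 4. Numerical illustration

Table 1 evaluates formula (1); no simulation is involved. The formula is symmetric in $q$ and $1-q$.

**Table 1.** The worst-case variance ratio $L_k^\mu$.

| $\kappa$ | Missing rate | $k=1$ (DPER) | $k=2$ | $k=5$ | $k=10$ |
|---|---|---|---|---|---|
| $10^2$ | 20% or 80% | 9.58 | 3.61 | 1.32 | 1.02 |
| $10^2$ | 50% | 13.13 | 4.95 | 1.58 | 1.06 |
| $10^4$ | 20% or 80% | 889.6 | 292.5 | 56.7 | 15.6 |
| $10^4$ | 50% | 1250.6 | 429.6 | 85.9 | 23.7 |

For example, take $\kappa=100$ and a missing rate of 50%. The best use of all pairwise statistics lowers the worst-case ratio for the mean from about 13 to about 5. By (3), there is also a covariance functional for which every pairwise estimator has more than 172 times the asymptotic variance of the joint MLE.

## 5. Conclusion

We have measured how much direct estimation can gain by reading more features together. For well-conditioned data, the excess variance falls geometrically with the order. In general, near-full efficiency needs about $\sqrt\kappa$ features at a time, and no fixed order improves the worst-case Frobenius ratio of DPER.

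The results have limitations. They concern $n\to\infty$ for each fixed $p$, and our extremal examples have large dimension. They assume normal data and independent missingness at a common rate. Finally, for the covariance matrix we have the order of the loss and its exact exponent, but no exact formula like (1).

## Appendix A. Proof of Lemma 1

Let $Z=X-\mu$. Let $G=G(\delta)$ be the inverse of the observed block of $\Sigma$, padded with zeros, so that $G\Sigma\Pi=\Pi$. The score in the direction $(h,H)$ of $(\mu,\Sigma)$ is
$$\dot\ell=h'GZ+\tfrac12\{Z'GHGZ-\operatorname{tr}(GH)\}.$$
By Le Cam's third lemma [17], an asymptotically linear estimator is regular exactly when $\mathbb E[\psi\dot\ell]$ equals the derivative of $\theta$ in every direction.

Given an influence function $\psi$ of order $k$, define
$$w=G\,\mathbb E[Z\psi\mid\delta],\qquad W=\tfrac12G\,\mathbb E[(ZZ'-\Sigma)\psi\mid\delta]\,G.$$
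Then $\mathbb E[\psi\dot\ell]=h'\mathbb Ew+\operatorname{tr}(H\,\mathbb EW)$. Regularity gives $\mathbb Ew=u$ for the target $u'\mu$, and $\mathbb EW=U$ for the target $\operatorname{tr}(U\Sigma)$.

Given $\delta$, the function $w'Z+Z'WZ-\operatorname{tr}(W\Sigma)$ is the orthogonal projection of $\psi$ onto the centered polynomials of degree at most two in the observed entries. Hence
$$\mathbb E\psi^2\ge\mathbb E\,w'\Sigma w+2\,\mathbb E\operatorname{tr}(\Sigma W\Sigma W).$$

To check the degrees, consider a term $f$ of $\psi$ that depends only on the features in $T$, where $|T|\le k$. Let $G_T$ be the padded inverse for the observed features in $T$. Given $\delta$, the residual $Z-\Sigma G_TZ$ is independent of those features. Since $G\Sigma G_T=G_T$, the contributions of $f$ to $w$ and $W$ are
$$G_T\mathbb E[Zf\mid\delta]\quad\text{and}\quad\tfrac12G_T\mathbb E[(ZZ'-\Sigma)f\mid\delta]G_T.$$
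Both depend only on $(\delta_i)_{i\in T}$. Thus $w\in\mathcal W_k$ and $W\in\mathcal M_k$, which proves "$\ge$" in (5) and (6).

Conversely, each program has a unique minimizer, which is smooth in $\Sigma$. Take $\psi=w'Z$ or $\psi=Z'WZ-\operatorname{tr}(W\Sigma)$. Every multilinear monomial of $w_i$ contains $\delta_i$, and every one of $W_{ij}$ contains $\delta_i$ and $\delta_j$. So $\psi$ is observable and has order $k$. It satisfies the regularity identity and has the stated variance.

Differentiating $\mathbb E\psi=0$ in the parameter shows that the expected derivative of $\psi$ is minus the derivative of $\theta$. DPER is $\sqrt n$-consistent by the calculation in E.1. A Taylor expansion therefore shows that Algorithm 3.1 has influence function $\psi$. ∎

We also use (5) to define $V_k(u)$ for singular positive semidefinite $\Sigma$. Two consequences will be needed. By Jensen's inequality, $V_k$ is at least the complete-data variance. Also, $V_k(e_i)/\sigma_{ii}$ is unchanged when features are rescaled.

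## Appendix B. Auxiliary lemmas

### B.1. Fourier coordinates

Let $\chi_i=(\delta_i-q)/\sqrt{q(1-q)}$, which takes the values $-1/\sqrt t$ and $\sqrt t$. The products $\chi_T=\prod_{i\in T}\chi_i$ form an orthonormal basis. Write $f=\sum_T\hat f(T)\chi_T$. Then
$$\begin{aligned}f=0\text{ on }\{\delta_i=0\}&\iff\hat f(T\cup\{i\})=\sqrt t\,\hat f(T)\ \text{ for all }T\not\ni i,\\ f=0\text{ on }\{\delta_i=1\}&\iff\hat f(T\cup\{i\})=-\hat f(T)/\sqrt t\ \text{ for all }T\not\ni i.\end{aligned} \tag{B.1}$$

For a vector-valued $w$, call the array $(\hat w_i(T))_{|T|=m}$ its *level $m$*. Its *inner part* consists of the entries with $i\in T$. Its *outer part* $y_m$ consists of those with $i\notin T$. By (B.1), $\Pi w=w$ means that the inner part of level $m$ is a copy of $\sqrt t\,y_{m-1}$ for every $m\ge1$.

Thus the feasible points of (5) are given by $y_0=u$, arbitrary $y_1,\dots,y_{k-1}$, and $y_m=0$ for $m\ge k$. The objective is $\sum_m\mathcal E_m$, where
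$$\mathcal E_m=\sum_{|T|=m}\hat w(T)'\Sigma\hat w(T).$$

**Lemma 2.** *Fix $k$. Consider a sequence of positive semidefinite matrices $\Sigma$ of growing dimension, and diagonal matrices $\Lambda_1,\dots,\Lambda_k$ whose diagonal entries stay in a compact subset of $(0,\infty)$. Suppose that the entries of*
$$\Sigma-\Lambda_1/t\qquad\text{and}\qquad(\Sigma+\Lambda_j)^{-1}-(\Lambda_j+\Lambda_{j+1}/t)^{-1}\quad(1\le j<k)$$
*tend to zero uniformly. Then $V_k(u)=(1+o(1))\,u'(\Sigma+\Lambda_k)u$, uniformly in $u$.*

*Proof.* On blocks of size at most $k$, entrywise convergence implies convergence in operator norm. So, uniformly over $1\le|T|\le k$ and $x\in\mathbb R^T$, we have $t\,x'\Sigma_{TT}x=(1+o(1))\,x'(\Lambda_1)_{TT}x$. The Schur complement formula likewise gives
$$\begin{aligned}\min_{v:\,v_T=\sqrt t\,x}\Big\{v'\Sigma v+\sum_{i\notin T}(\Lambda_j)_{ii}v_i^2\Big\}&=t\,x'\Big[\big\{((\Sigma+\Lambda_j)^{-1})_{TT}\big\}^{-1}-(\Lambda_j)_{TT}\Big]x\\&=(1+o(1))\,x'(\Lambda_{j+1})_{TT}x.\end{aligned}$$

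Put $Q_j(y_m)=\sum_{|T|=m,\,i\notin T}(\Lambda_j)_{ii}\hat w_i(T)^2$. Since $y_k=0$, the first estimate gives $\mathcal E_k=(1+o(1))Q_1(y_{k-1})$. For fixed $y_{m-1}$, minimization over $y_m$ splits over the sets $T$ of size $m$. The second estimate therefore gives
$$\min_{y_m}\{\mathcal E_m+Q_{k-m}(y_m)\}=(1+o(1))\,Q_{k-m+1}(y_{m-1}).$$
Apply this for $m=k-1,\dots,1$ and add $\mathcal E_0=u'\Sigma u$. All terms are nonnegative, so the finitely many relative errors combine into one factor $1+o(1)$. ∎

### B.2. A product of $2\times2$ matrices

To a positive definite matrix $M$ with negative off-diagonal entry, associate a matrix $N[M]$ as follows:
$$M=\begin{pmatrix}A&-c\\-c&B\end{pmatrix},\qquad N[M]=\frac1{c\sqrt t}\begin{pmatrix}tA&t(AB-c^2)\\1&B\end{pmatrix}.$$
The matrix $N[M]$ has positive entries and determinant one. Solving two linear equations shows that
$$M\binom{\sqrt t\,x_0}{x_1}=\binom{z_0/\sqrt t}{-z_1}\iff\binom{z_0}{x_0}=N[M]\binom{z_1}{x_1}. \tag{B.2}$$

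For $0<\gamma<1$, let $M(\gamma)=I+(\kappa-1)nn'$ with $n=(\sqrt\gamma,-\sqrt{1-\gamma})'$, and let $N(\gamma)=N[M(\gamma)]$. For a $2\times2$ matrix $N$, put
$$\Phi(N)=N_{21}\cdot(1,1)\,N\,(t,1)'.$$

**Lemma 3.** *The minimum of $\Phi(N(\gamma_1)\cdots N(\gamma_k))$ over $(0,1)^k$ exists and equals $D_k^2/s^2$.*

*Proof.* Let $\xi_+=(t,1)'$, $\xi_-=(t\kappa,1)'$, $\eta_+=(1,\kappa)'$ and $\eta_-=(1,1)'$. With $r=\sqrt{(1-\gamma)/\gamma}$,
$$N(\gamma)=\frac qs\left(r\,\xi_+\eta_+'+r^{-1}\xi_-\eta_-'\right).$$
The numbers $\omega(\epsilon,\epsilon')=q\,\eta_\epsilon'\xi_{\epsilon'}$ are
$$\omega(+,+)=\alpha^2,\quad\omega(+,-)=\kappa,\quad\omega(-,+)=1,\quad\omega(-,-)=\beta^2.$$

Expand both factors of $\Phi$ over $\epsilon\in\{\pm1\}^k$, reversing all signs in the first factor. This gives $\Phi=s^{-2k}\big(\sum_\epsilon P_\epsilon\big)\big(\sum_\epsilon Q_\epsilon\big)$, where
$$P_\epsilon=\prod_{m\le k}r_m^{-\epsilon_m}\prod_{m<k}\omega(-\epsilon_m,-\epsilon_{m+1}),$$
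$$Q_\epsilon=\omega(-,\epsilon_1)\,\omega(\epsilon_k,+)\prod_{m\le k}r_m^{\epsilon_m}\prod_{m<k}\omega(\epsilon_m,\epsilon_{m+1}).$$
The $r_m$ cancel in $P_\epsilon Q_\epsilon$. By the Cauchy–Schwarz inequality,
$$\sqrt\Phi\ge s^{-k}\sum_\epsilon\sqrt{P_\epsilon Q_\epsilon}=s^{-k}\,(1,\beta)\begin{pmatrix}\alpha\beta&\sqrt\kappa\\\sqrt\kappa&\alpha\beta\end{pmatrix}^{k-1}\binom\alpha1=\frac{D_k}s.$$
The last step uses $\alpha\beta=s\cosh a$ and $\sqrt\kappa=s\sinh a$.

For equality, note that
$$\frac{\omega(\epsilon,\epsilon')}{\omega(-\epsilon,-\epsilon')}=(\alpha/\beta)^{\epsilon+\epsilon'}\kappa^{(\epsilon-\epsilon')/2}.$$
Hence $Q_\epsilon/P_\epsilon=C_0\prod_m(C_mr_m^2)^{\epsilon_m}$, with positive constants $C_m$ that do not depend on $\epsilon$ or on the $r_m$. Choosing $r_m=C_m^{-1/2}$ makes this ratio constant. ∎

## Appendix C. Proof of Theorem 3.1

### C.1. The upper bound

Scale so that the eigenvalues of $\Sigma$ lie in $[1,\kappa]$ and $\|u\|=1$. Put $h=(\mathbb EG)^{-1}u$ and $w=Gh$. Any $v$ with $\Pi v=v$ satisfies $\mathbb E\,v'\Sigma w=h'\mathbb Ev$. So $w$ is the unrestricted minimizer in (5).

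Let $y_m$ and $\zeta_m$ be the outer parts of level $m$ of $w$ and of $h-\Sigma w$. We have $\Pi(h-\Sigma w)=0$. By (B.1), for $m\ge1$ the inner and outer parts of level $m$ are
$$(\sqrt t\,y_{m-1},\ y_m)\ \text{ for }w,\qquad(\zeta_{m-1}/\sqrt t,\ -\zeta_m)\ \text{ for }\Sigma w. \tag{C.1}$$
Put $F_m=\langle y_m,\zeta_m\rangle$ and $x_m=\|y_m\|$. Then $\mathcal E_m=F_{m-1}-F_m$ and $F_p=0$. Since $\Sigma\succeq I$,
$$F_m=\sum_{j>m}\mathcal E_j\ge t\,x_m^2. \tag{C.2}$$
If $x_m=0$ for some $m\le k$, then all levels above $m$ vanish and $V_k(u)=V_\infty(u)$. Otherwise put $z_m=F_m/x_m$, so that $z_m\ge tx_m>0$ for $0\le m\le k$.

*Reduction to $2\times2$ matrices.* The matrix $\Sigma$ acts on level $m$ by multiplying each coefficient vector. For $1\le m\le k$, let $M_m$ be its compression to the orthonormal pair $(y_{m-1}/x_{m-1},0)$ and $(0,y_m/x_m)$. The eigenvalues of $M_m$ lie in $[1,\kappa]$. By (C.1),
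$$M_m(\sqrt t\,x_{m-1},x_m)'=(z_{m-1}/\sqrt t,-z_m)'.$$
The second row shows that the off-diagonal entry of $M_m$ is negative. With $N=N[M_1]\cdots N[M_k]$, (B.2) gives $(z_0,x_0)'=N(z_k,x_k)'$. As $x_0=1$,
$$V_\infty(u)=u'\Sigma u+z_0\ge x_0+z_0\ge x_k\,(1,1)N(t,1)'. \tag{C.3}$$

*A competitor of order $k$.* Set $(\bar z_k,\bar x_k)=(1,0)$ and $(\bar z_{m-1},\bar x_{m-1})'=N[M_m](\bar z_m,\bar x_m)'$. Take the outer parts
$$\bar y_m=\frac{\bar x_m}{\bar x_0}\,\frac{y_m}{x_m}\quad(m\le k),\qquad\bar y_m=0\quad(m>k).$$
Then $\bar y_0=u$ and $\bar y_k=0$, so this point is feasible in (5). By (B.2), its level $m$ contributes $(\bar z_{m-1}\bar x_{m-1}-\bar z_m\bar x_m)/\bar x_0^2$ for $1\le m\le k$. Summing and using $\det N=1$,
$$V_k(u)-V_\infty(u)\le\frac{\bar z_0}{\bar x_0}-\frac{z_0}{x_0}=\frac{x_k}{N_{21}}.$$
With (C.3), this gives $V_k(u)/V_\infty(u)\le1+1/\Phi(N)$.

*Passing to extreme eigenvalues.* Write $M_m=\ell_1I+(\ell_2-\ell_1)nn'$, where $1\le\ell_1<\ell_2\le\kappa$ and $n=(\sqrt{\gamma_m},-\sqrt{1-\gamma_m})'$. For fixed $\gamma_m$, each entry of $N[M_m]$ is an increasing function of one of
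$$\frac1{\ell_2-\ell_1},\qquad\frac{\ell_1}{\ell_2-\ell_1},\qquad\frac1{1/\ell_1-1/\ell_2}.$$
All three are smallest at $(\ell_1,\ell_2)=(1,\kappa)$. Thus $N[M_m]\ge N(\gamma_m)$ entrywise, and Lemma 3 gives $\Phi(N)\ge D_k^2/s^2$. This proves "$\le$" in (1).

### C.2. The extremal examples

Fix $\gamma_1,\dots,\gamma_k\in(0,1)$, and let $A_m,B_m,-c_m$ be the entries of $M(\gamma_m)$. Index the features by the words of lengths $1,\dots,k+1$ over an alphabet of $d$ letters. The words of length $m$ form layer $m$, with coordinate space $\mathcal H_m$. Put $\mathcal H_0=\mathbb R$, indexed by the empty word.

Define an isometry $J:\mathcal H_m\to\mathcal H_{m+1}$ by $(Jx)_{vb}=x_v/\sqrt d$, for each word $v$ and letter $b$. Let $K_m$ be the orthogonal complement of $J\mathcal H_{m-1}$ in $\mathcal H_m$. The spaces $K_1,JK_1,\dots,K_k,JK_k,K_{k+1}$ are mutually orthogonal. For $m\le k$ and $x,y\in K_m$, set
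$$\Sigma(x+Jy)=(A_mx-c_my)+J(-c_mx+B_my).$$
Let $\Sigma$ be the identity on the orthogonal complement of $\bigoplus_{m\le k}(K_m\oplus JK_m)$. Its eigenvalues are $1$ and $\kappa$. The unit vector $u=J1\in\mathcal H_1$ satisfies $\Sigma u=u$.

We verify the hypotheses of Lemma 2 as $d\to\infty$. Let $\Lambda$ be diagonal, with a fixed value $\lambda^{(m)}>0$ on layer $m$. Then $\Sigma+\Lambda$ preserves each $K_m\oplus JK_m$ and acts there as $M(\gamma_m)+\operatorname{diag}(\lambda^{(m)},\lambda^{(m+1)})$. It acts on $K_{k+1}$ as $1+\lambda^{(k+1)}$.

A coordinate vector of layer $m$ is at distance $d^{-1/2}$ from $K_m$. Hence $\Sigma$ and $(\Sigma+\Lambda)^{-1}$ are diagonal up to entrywise errors $O(d^{-1/2})$. On layer $m\le k$, their diagonal values are $A_m$ and
$$\frac1{\lambda^{(m)}+f_m(\lambda^{(m+1)})/t},\qquad\text{where}\quad f_m(\lambda)=t\Big(A_m-\frac{c_m^2}{B_m+\lambda}\Big)=t\,\frac{A_m\lambda+\kappa}{\lambda+B_m}.$$
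On layer $k+1$, they are $1$ and $1/(1+\lambda^{(k+1)})$.

Lemma 2 therefore applies at orders $k$ and $k+1$, with layer values
$$\lambda_1^{(m)}=f_m(\infty),\qquad\lambda_{j+1}^{(m)}=f_m(\lambda_j^{(m+1)})\quad(m\le k),\qquad\lambda_j^{(k+1)}=t.$$
Put $f=f_1\circ\dots\circ f_k$. For unit vectors $v\in\mathcal H_1$, we obtain
$$V_k(v)=v'\Sigma v+f(\infty)+o(1),\qquad V_{k+1}(v)=v'\Sigma v+f(t)+o(1). \tag{C.4}$$

The map $f$ is the fractional linear map of $N=N(\gamma_1)\cdots N(\gamma_k)$. Since $\det N=1$,
$$\frac{V_k(u)}{V_{k+1}(u)}\longrightarrow\frac{1+f(\infty)}{1+f(t)}=1+\frac1{\Phi(N)}.$$
Choose the minimizing $\gamma_m$ from Lemma 3. As $V_\infty\le V_{k+1}$, this proves (1) and the statement about $V_{k+1}$.

Finally, $s\sinh(ka)=\sqrt\kappa\cosh((k-1)a)+\alpha\beta\sinh((k-1)a)$. From $\alpha^2+\beta^2=\kappa+1$ we get $\sqrt\kappa\le\alpha+\beta\le2\sqrt\kappa$, and also $\alpha\beta\ge1$. Hence $s\sinh(ka)\le D_k\le2s\sinh(ka)$, which is (2). ∎

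## Appendix D. Proof of Theorem 3.2

### D.1. The lower bound

Take a block diagonal covariance matrix with two or more copies of $\Sigma$. Let $U$ have $(1,2)$ block $uv'/2$, $(2,1)$ block $vu'/2$, and zeros elsewhere. We claim that
$$V_k(U)\ge V_{k-1}(u)V_{k-1}(v),\qquad V_\infty(U)\le V_\infty(u)V_\infty(v), \tag{D.1}$$
where the right sides refer to one copy.

Let $W$ be feasible in (6). Let $Y$ be twice its $(1,2)$ block, averaged over the indicators of any further copies. The objective is at least $\mathbb E\operatorname{tr}(\Sigma Y\Sigma Y')$, and $\mathbb EY=uv'$. Each monomial of $Y$ contains an indicator from each copy, so it has degree at most $k-1$ in each. Thus $Y\in\mathcal W_{k-1}\otimes\mathcal W_{k-1}$, and $\mathbb E\operatorname{tr}(\Sigma Y\Sigma Y')$ is its squared norm for the tensor product of the inner products in (5).

The order-$(k-1)$ minimizers $w_u,w_v$ in (5) are orthogonal to $\ker\mathbb E$. Hence $w_u\otimes w_v$ is orthogonal to $\ker(\mathbb E\otimes\mathbb E)$, which contains $Y-w_u\otimes w_v$. This gives the first inequality. For the second, use the tensor product of the unrestricted minimizers as $Y$, with zeros outside the $(1,2)$ and $(2,1)$ blocks of $W$.

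Taking $u=v$ proves the lower bound in (3).

### D.2. Reduction to approximating the score

Assume that the eigenvalues of $\Sigma$ lie in $[1,\kappa]$, and use the inner product $\langle W,Y\rangle=\mathbb E\operatorname{tr}(\Sigma W\Sigma Y)$. For symmetric $H$, put $W_H=GHG$. Then $\langle W_H,Y\rangle=\operatorname{tr}(H\,\mathbb EY)$ for all $Y\in\mathcal M_\infty$. We claim that, for $\eta<1$,
$$\operatorname{dist}(W_H,\mathcal M_k)\le\eta\|W_H\|\ \text{ for all }H\quad\Longrightarrow\quad V_k(U)\le\frac{V_\infty(U)}{1-\eta^2}\ \text{ for all }U. \tag{D.2}$$

Let $Y_k$ and $Y_\infty$ be the minimizers in (6). By Lagrange multipliers, $Y_k$ is the projection of some $W_H$ onto $\mathcal M_k$. The claim follows from
$$\|Y_k\|^2=\operatorname{tr}(HU)=\langle W_H,Y_\infty\rangle\le(1-\eta^2)^{-1/2}\|Y_k\|\,\|Y_\infty\|.$$

### D.3. The upper bound in (3)

Let $j=\lfloor k/2\rfloor$ and $\epsilon=1/\cosh(ja_0)$. Since $\cosh a_0=(\kappa+1)/(\kappa-1)$, the shifted Chebyshev polynomial of degree $j$ gives a polynomial $g(x)=\sum_{i<j}g_ix^i$ with $|1-xg(x)|\le\epsilon$ on $[1,\kappa]$.

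Put $F=\sum_{i<j}g_i\Pi(\Sigma\Pi)^i$. It has degree at most $j$ in $\delta$, so $Y=FHF/(1+\epsilon^2)$ belongs to $\mathcal M_k$.

Fix $\delta$ and diagonalize the observed block of $\Sigma$. In that basis, the squared norm is a weighted sum of squared entries. Each entry of $Y$ is the corresponding entry of $W_H$ times a number between $(1-\epsilon)^2/(1+\epsilon^2)$ and $(1+\epsilon)^2/(1+\epsilon^2)$. So (D.2) applies with $\eta=2\epsilon/(1+\epsilon^2)$, and
$$L_k^\Sigma\le\Big(\frac{1+\epsilon^2}{1-\epsilon^2}\Big)^2=\Big(1+\frac2{\sinh^2(ja_0)}\Big)^2.$$

### D.4. The exact exponent

Fix $0<b<a$ and let $\tau=e^b$. For matrix-valued functions of $\delta$, define
$$|Y|_\tau^2=\sum_T\tau^{2|T|}\|\hat Y(T)\|_F^2,\qquad|Y|_1^2=\mathbb E\|Y\|_F^2.$$
On each pair $(\chi_T,\chi_{T\cup\{i\}})$ with $i\notin T$, multiplication by $\delta_i$ is the orthogonal projection onto $(\sqrt q,\sqrt{1-q})$. Hence left or right multiplication by $\Pi$ has $|\cdot|_\tau$-operator norm $\nu$, where
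$$\nu^2=(q+(1-q)\tau^2)(q+(1-q)\tau^{-2})=1+4q(1-q)\sinh^2b<\Big(\frac{\kappa+1}{\kappa-1}\Big)^2.$$
Therefore $\Delta=\{\kappa+1-(\kappa-1)\nu\}/2$ is positive.

If $\Pi Y=Y$, then
$$\tfrac{\kappa+1}2\,GY=Y+\Pi\big(\tfrac{\kappa+1}2I-\Sigma\big)GY.$$
The constant matrix in parentheses has norm at most $(\kappa-1)/2$, so $|GY|_\tau\le|Y|_\tau/\Delta$. The same argument applies on the right. Put $B=\Pi H\Pi$, which has degree at most two. Then
$$|W_H|_\tau=|GBG|_\tau\le\Delta^{-2}\tau^2|B|_1.$$

Expand entry $(i,j)$ of $W_H$ in the functions $\delta_i\delta_j\chi_T$ with $i,j\notin T$. These functions have disjoint Fourier supports. Let $Y$ collect the terms of degree greater than $k$. Then $W_H-Y\in\mathcal M_k$. The nonzero scalar Fourier coefficients of $Y$ are coefficients of $W_H$ on levels at least $k-1$, so $|Y|_1\le\tau^{-(k-1)}|W_H|_\tau$.

We also have $\|Y\|\le\kappa|Y|_1$ and $\|W_H\|^2=\mathbb E\operatorname{tr}(GBGB)\ge\kappa^{-2}|B|_1^2$. Therefore
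$$\|Y\|\le\kappa^2\Delta^{-2}\tau^{3-k}\|W_H\|.$$
This bound does not depend on $p$ or $\Sigma$. By (D.2), $\limsup_k(L_k^\Sigma-1)^{1/k}\le e^{-2b}$. Let $b\uparrow a$. The matching lower bound follows from (2) and (3), which proves (4).

### D.5. The orders of magnitude

For $\kappa\ge2$,
$$\frac2{\sqrt\kappa}\le a_0\le a\le\sinh a\le\frac2{\sqrt{q(1-q)\kappa}}.$$
With $\sinh x\ge x$, (2) and (3) give $L_k^\mu=O(1+\kappa/k^2)$ and $L_k^\Sigma=O(1+\kappa^2/k^4)$. For $k\le\sqrt\kappa$ we have $\sinh(ka)\asymp_qk/\sqrt\kappa$, which gives the matching lower bounds. For $k>\sqrt\kappa$, they follow from $L_k\ge1$.

If $L_k^\mu\le1+\varepsilon$, then (2) gives $e^{ka}\ge2\sinh(ka)\ge\varepsilon^{-1/2}$. Hence $k\ge\log(1/\varepsilon)/(2a)$. The same holds for the covariance, because $L_k^\Sigma\ge L_{k-1}^\mu\ge L_k^\mu$. Conversely, the upper bounds in (2) and (3) give $L_k\le1+\varepsilon$ once $k$ exceeds an absolute constant times $\sqrt\kappa\log(1/\varepsilon)$. ∎

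## Appendix E. Proof of Theorem 3.3

### E.1. Part (a)

By rescaling, consider two features with unit variances and correlation $\rho$. Let $v_1,v_2$ be their available-entry variances. Let $m_{11},m_{12},m_{22}$ be their second moments over jointly observed rows, centered at the available-entry means. The DPER covariance [1] is a real root $x$ of
$$m_{12}v_1v_2+(v_1v_2-m_{22}v_1-m_{11}v_2)x+m_{12}x^2-x^3=0.$$
The limiting polynomial is $(\rho-x)(1+x^2)$. So, with probability tending to one, the real root is unique and is a smooth function of the moments.

Put $b=\rho/(1+\rho^2)$. Implicit differentiation gives
$$dx=dm_{12}-b(dm_{11}+dm_{22})+b(dv_1+dv_2).$$
Estimating the means has no first-order effect. The influence function is therefore
$$\frac{\delta_1\delta_2}{q^2}\,\xi+\frac bq\sum_{i=1}^2\delta_i(Z_i^2-1),\qquad\xi=Z_1Z_2-\rho-b(Z_1^2+Z_2^2-2).$$
The variable $\xi$ is uncorrelated with $Z_1^2$ and $Z_2^2$. Hence the asymptotic variance is
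$$\frac{(1-\rho^2)^2}{(1+\rho^2)q^2}+\frac{4\rho^2(q^{-1}+\rho^2)}{(1+\rho^2)^2}\le\frac{1+\rho^2}{q^2}.$$
Here $1+\rho^2$ is the complete-data variance. The DPER means and variances have exactly $q^{-1}$ times their complete-data asymptotic variances. Since $V_\infty$ is at least the complete-data variance, (a) follows.

### E.2. Part (b)

The upper bounds follow from (a). For the lower bound on the mean, use the example of C.2 with every $\gamma_m=\gamma$, and a feature $i$ in layer 1. As $\kappa\to\infty$, we have $A_1/\kappa\to\gamma$ and, uniformly for $x\in[0,\infty]$,
$$\frac{f_m(\kappa x)}\kappa\longrightarrow g(x):=\frac{t\gamma x}{x+1-\gamma}.$$
Thus $f(t)/\kappa\to0$ and $f(\infty)/\kappa\to g^{\circ k}(\infty)$. The last quantity tends to $t$ as $\gamma\uparrow1$.

Let $d\to\infty$, then $\kappa\to\infty$, then $\gamma\uparrow1$. By (C.4),
$$V_k(e_i)/\sigma_{ii}\to1+t=q^{-1},\qquad V_\infty(e_i)/\sigma_{ii}\to1.$$
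Multiplying feature $i$ by a large constant makes it dominate both $R_k^\mu$ and $R_\infty^\mu$. This proves (b) for the mean.

For the covariance, take $\ell$ independent copies of any given $\Sigma$. Entries within copies contribute $O(\ell)$ to $R^\Sigma_\infty$. Applying (D.1) to the $\ell(\ell-1)$ remaining blocks gives
$$\liminf_{\ell\to\infty}\frac{R_k^\Sigma}{R_\infty^\Sigma}\ge\Big(\frac{R_{k-1}^\mu}{R_\infty^\mu}\Big)^2, \tag{E.1}$$
where the right side refers to one copy. This completes (b).

### E.3. Part (c)

Taking copies preserves correlation matrices, so by (E.1) it suffices to treat the mean. By scale invariance, we may work with the averages of $V_k(e_i)/\sigma_{ii}$ and $V_\infty(e_i)/\sigma_{ii}$ for a general $\Sigma$.

*A singular starting point.* Let $\gamma=\min(2q,1)$, fix $0<b<q/\gamma$, and let $p=\lceil d/b\rceil$. Choose $d\times d$ orthogonal projections $P$ of rank $\lfloor\gamma d\rfloor$ such that the entries of $P-\gamma I$ tend to zero uniformly. Uniformly random projections have this property, by concentration on the sphere applied to $e_i$ and $e_i\pm e_j$ and a union bound.

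Let $C$ be the Gram matrix of $p-d$ vectors in $\mathbb R^k$, any $k$ of which are independent. Put $\Sigma_0=C\oplus P$.

We have $(P+\lambda I)^{-1}=P/(1+\lambda)+(I-P)/\lambda$. So Lemma 2 applies to $P$ with $\Lambda_j=g^{\circ j}(\infty)I$, where $g$ is as in E.2. The map $g$ is nondecreasing and fixes $\gamma/q-1>0$, so all these iterates are at least $\gamma/q-1$.

Adding the block $C$ cannot lower $V_k(e_i)$ for a feature of $P$: in (5), one can discard the coordinates of $C$ and average over its indicators. For the features of $C$, use $V_k(e_i)\ge\sigma_{ii}$. Thus, at $\Sigma_0$,
$$\frac1p\sum_i\frac{V_k(e_i)}{\sigma_{ii}}\ge1+b\Big(\frac1q-\frac1\gamma\Big)-o(1). \tag{E.2}$$

*Order $k$ is insensitive to small perturbations.* For large $d$, every principal block of $\Sigma_0$ of size at most $k$ is positive definite. Given a nonzero $w\in\mathcal W_k$, take a maximal $T$ with $\hat w(T)\ne0$. By (B.1), $\hat w(T)$ is supported on $T$, so $\hat w(T)'\Sigma_0\hat w(T)>0$. The objective in (5) is therefore positive definite on $\mathcal W_k$. Consequently $V_k$ is continuous at $\Sigma_0$, and (E.2) persists under sufficiently small perturbations.

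*A perturbation that helps the joint MLE.* Let $r=k+\lfloor\gamma d\rfloor$, and write $\Sigma_0=F_0F_0'$ with $F_0$ of size $p\times r$. Choose $F$ arbitrarily close to $F_0$ such that any $r$ of its rows are independent. Let $\pi$ be the probability that at least $r$ features are observed. Since $\gamma b<q$, we have $\pi\to1$.

On that event, choose $w(\delta)$ supported on the observed features with $F'w=F'e_i/\pi$. Put $w=0$ otherwise. Then $F'(e_i-\mathbb Ew)=0$. Adding $q^{-p}(e_i-\mathbb Ew)$ on the fully observed pattern makes the mean of $w$ equal to $e_i$ and leaves $F'w$ unchanged. For the positive definite matrix $\Sigma=FF'+\epsilon I$, (5) now gives
$$\limsup_{\epsilon\downarrow0}V_\infty(e_i)/\sigma_{ii}\le1/\pi\qquad\text{for every }i.$$

We thus obtain correlation matrices that satisfy (E.2) and have $R_\infty^\mu/p\to1$. Letting $b\uparrow q/\gamma$ gives the lower bound $1+1/\gamma-q/\gamma^2=\varphi(q)$.

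Finally, the only feasible point of (5) for $k=1$ is $w=\Pi u/q$. Hence $R_1^\mu=p/q$ for every correlation matrix, and the same examples give the ratio $q^{-1}$. By (E.1), they give $q^{-2}$ for the covariance at $k=2$. ∎
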